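# The Price of Privacy for Worst-Group Learning over Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-group learning minimizes the largest average loss over a family of subpopulations. Its theory under differential privacy has focused on disjoint groups, but groups defined by combinations of attributes overlap and can be exponentially numerous. We determine, up to logarithmic factors, how large the groups must be for private learning over an arbitrary family. For convex Lipschitz losses in dimension $d$, a family of $p$ groups, and excess empirical risk $\alpha$, the required group size under $(\epsilon,\delta)$-differential privacy is
$$\tilde\Theta\left(\frac{\sqrt d+\min\{\sqrt{d\ln p},\ d,\ \sqrt{\ln p}/\alpha,\ 1/\alpha^2\}}{\alpha\epsilon}\right).$$
The hidden factors do not depend on $p$. For unrestricted families of groups of size $k$, the optimal error is the single-group rate $\sqrt d/(k\epsilon)$ plus $\min\{d/(k\epsilon),(k\epsilon)^{-1/3}\}$. Our upper and lower bounds each improve on what earlier methods give by a factor of up to $\sqrt d$. The algorithm privately selects a short sketch of a nearly worst group's gradient and recovers the gradient by a stable projection.

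## I. Introduction

Worst-group learning trains a model to perform well on every member of a family of subpopulations [1]. It is used when a good average can conceal poor service to a minority. The attributes that define such minorities are often sensitive, so these models are natural candidates for training with differential privacy (DP) [2].

For one group of $k$ records and a convex Lipschitz loss, the optimal private error is about $\sqrt d/(k\epsilon)$ [3]. The same rate holds for $p$ disjoint groups of that size, up to logarithmic factors that include $\ln p$ [4]. However, a model can serve a few coarse groups well and still fail on their intersections. For this reason, fairness requirements are often imposed on rich families of overlapping groups [5], [6].

As an example, consider a hospital that wants a risk score to be accurate on every large cohort described by a decision tree over patient attributes. Each patient belongs to many cohorts, and membership is itself private. The quantity $\ln p$ is now the description length of a tree. It can be as large as the model dimension and cannot be treated as a minor factor.

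Such families are difficult for private optimization. Replacing one record barely changes the worst-group loss, but it can change which group is worst and thereby reverse the gradient. Selecting the worst group privately costs $\ln p$ at every step. Searching directly over models costs $d$ instead of $\sqrt d$. To our knowledge, it has been open whether these costs are necessary. We therefore ask two questions:

- **Is private learning over overlapping groups harder than private learning on a single group?**
- **What is the optimal error for every dimension and every number of groups?**

**Our contributions are as follows.**

- **Characterization:** We determine the required group size in terms of $d,p,\alpha,\epsilon$, up to logarithmic factors independent of $p$ (Corollary 1).
- **Algorithm:** We show that groups of size $\tilde O((\sqrt d+\alpha^{-2})/(\alpha\epsilon))$ suffice for any number of groups, with a better bound for smaller families (Theorem 1).
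- **Lower bound:** We show that overlap has a polynomial cost, even for affine losses and public group membership (Theorem 2).
- **Key insight:** All group gradients lie in one data-dependent polytope. A short random sketch approximately determines its points, and projection onto it has sensitivity $O(1/k)$.

Section II discusses earlier work, and Section III gives the model and the algorithm. Section IV states the upper bounds. Section V states the lower bound and its consequences, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

Table I compares the bounds, with $V=\max\{1,\ln p\}$. Its first three rows show what earlier methods give when adapted to overlapping groups.

**Table I. Bounds on $k\alpha\epsilon$, omitting logarithmic factors independent of $p$.**

| Method | Bound | Type |
|---|---|---|
| Exponential mechanism over models [3], [7] | $d$ | Upper |
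| Phased output perturbation [4] | $\sqrt{dV}$ | Upper |
| Private choice of a worst group at each step, as in [8] | $\sqrt d+V/\alpha$ | Upper |
| Single group [3] | $\sqrt d$ | Lower |
| **This paper** | $\sqrt d+\min\{\sqrt{dV},d,\sqrt V/\alpha,1/\alpha^2\}$ | **Both** |

### A. Private Worst-Group and Minimax Optimization

The closest work is that of Zhou and Bassily [4], in which each group has its own dataset or sample oracle. They combine entropy regularization with the localization method of Feldman, Koren, and Talwar [9]. Our Proposition 1 adapts their argument to overlapping groups.

Cairney-Leeming, Sanyal, and Lampert [10] study adaptive sampling and clipping for private worst-group training. Mansouri [11] studies private optimization of conditional value at risk, which corresponds to one highly symmetric family of groups. General private saddle-point methods have bounds polynomial in the dual dimension, here $p$ [12], or use an $\ell_1$ geometry for the model [13].

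### B. Sketching, Debiasing, and Reconstruction

Private query release by projection is due to Nikolov, Talwar, and Zhang [14], and Nikolov [15] combines it with random sketches. Those methods project onto a public body. We project onto a private one, a variant of the zonoid trimmed region of [16], so we must also control the sensitivity of the projection.

Our gradient estimator uses multilevel debiasing [17], [18], which has appeared in private optimization in [13], [19]. Our lower bound builds on Hadamard reconstruction [20] and fingerprinting [21]. Lyu and Talwar [22] prove related lower bounds for releasing many linear queries. Corollary 2 trades the $\ell_1$ distance from target weights against privacy noise, a trade-off used for client selection in [23].

## III. System Model

### A. Threat Model

A trusted curator holds $S=(z_1,\dots,z_n)\in\mathcal Z^n$ and publishes a model. The loss and the group definitions are public. Each record is private, including its group memberships. Two datasets are *neighbors* if they differ in one record.

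### B. Preliminaries

**1) Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$$
for all neighbors $S,S'$ and all events $E$. The sensitivity of a statistic is its largest change between neighbors. We use the following facts about the exponential mechanism [7] and zero-concentrated DP (zCDP) [24].

- For a score of sensitivity $\Delta$ on a finite set $\mathcal N$, the exponential mechanism with parameter $\epsilon_0$ is $(\epsilon_0,0)$-DP and $\epsilon_0^2/2$-zCDP. With probability at least $1-\beta$, its score is within $(2\Delta/\epsilon_0)\ln(|\mathcal N|/\beta)$ of the maximum.
- Adding $N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- zCDP parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

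Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/e]$, and $\rho=\epsilon^2/(9\ln(1/\delta))$. Thus $\rho$-zCDP implies $(\epsilon,\delta)$-DP. Unmarked norms are Euclidean.

**2) Worst-group learning.** We make the following assumption throughout.

**Assumption 1.** The domain $W\subset\mathbb R^d$ is compact and convex with diameter at most $1$. Each loss $\ell(\cdot,z):W\to[0,1]$ is convex and $1$-Lipschitz.

Fix subgradients $\nabla\ell(w,z)$ of norm at most $1$. Let $\mathcal G$ be a family of at most $p$ subsets of $\mathcal Z$, where $p\ge2$, and let $k$ be a positive integer. If $n_G$ records lie in $G$, define
$$\lambda_i^G=\frac{\mathbf 1\{z_i\in G\}}{\max\{k,n_G\}},\qquad L_G(w)=\sum_i\lambda_i^G\ell(w,z_i),\qquad F(w)=\max_{G\in\mathcal G}L_G(w).$$
When every group has at least $k$ records, $F$ is the usual worst-group empirical risk. Discounting smaller groups defines the problem on every dataset. An algorithm has *error* $\alpha$ if $\mathbb EF(\mathcal A(S))-\min_WF\le\alpha$ for every $S$.

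All weight vectors $\lambda^G$ belong to
$$\Lambda_k=\Big\{\lambda\in[0,1/k]^n:\ \sum_i\lambda_i\le1\Big\}.$$

**Lemma 1.** *If $\|h(z)\|\le B$ for all $z$, then $\sum_i\lambda_i^Gh(z_i)$ has sensitivity at most $2B/k$.*

*Proof.* If the replacement preserves $n_G$, at most one summand changes, and its weight is at most $1/k$. Otherwise, say that the count falls from $N$ to $N-1$. If $N\le k$, the change is at most $B/k$. If $N>k$, the change is $1/N$ times the difference between the removed value and the average of the others. ∎

### C. The Multiscale Algorithm

**1) Parameters.** For a target error $\alpha\in(0,1/2]$, set
$$J=\lceil\log_2(8/\alpha)\rceil,\quad T=J4^J,\quad \gamma=\frac{2^{-J}}{20J},\quad\beta=\frac{2^{-J}}{15J},\quad\kappa=\frac1{20}.$$
For each radius $r=2^{1-j}$ with $1\le j\le J$, set
$$\epsilon_r=\frac1r\sqrt{\frac{\rho}{3JT}},\qquad m_r=\left\lceil\frac{C_1\ln(2n/\beta)}{r^2}\right\rceil,$$
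where $C_1$ is the universal constant of Lemma 3.

**2) Refining a gradient.** Algorithm 1 receives an estimate $g$ within distance $r$ of a nearly worst group's gradient and halves that distance. It selects a group if groups have shorter descriptions than sketches. Otherwise it selects a sketch.

> **Algorithm 1: Refine$(w,g,r)$**
>
> 1. Let $a_i=\nabla\ell(w,z_i)$, $a_G=\sum_i\lambda^G_ia_i$, and $q(G)=L_G(w)-(\|a_G-g\|-r)_+$.
> 2. If $\ln p\le m_r\ln(9/\gamma)$, select $G$ by the exponential mechanism with score $q$ and parameter $\epsilon_r$. Set $u=a_G$ and go to Step 6.
> 3. Draw $\Pi\in\mathbb R^{m_r\times d}$ with independent $N(0,1/m_r)$ entries. Let $c_i$ be $\Pi a_i$ clipped to norm $2$, and let $c_G=\sum_i\lambda_i^Gc_i$.
> 4. Fix a $\gamma/2$-net of the radius-$2$ ball in $\mathbb R^{m_r}$ with at most $(9/\gamma)^{m_r}$ points. Select a net point $v$ by the exponential mechanism with parameter $\epsilon_r$ and score $Q(v)=\max_G\{q(G)-\|c_G-v\|\}$.
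> 5. Project $(v,\kappa g)$ onto $Z=\{\sum_i\lambda_i(c_i,\kappa a_i):\lambda\in\Lambda_k\}$. Write the projection as $(v',\kappa u)$.
> 6. Add $N(0,(120/(k\epsilon_r))^2I_d)$ to $u$. Return the projection of the result onto the ball of radius $2r$ around $g$.

**3) Optimization.** Fine refinements need a large privacy budget, so Algorithm 2 performs them rarely and reweights their contributions.

> **Algorithm 2: Multiscale private subgradient descent**
>
> 1. Fix $w_1\in W$. Draw independent levels $H_1,\dots,H_T\in\{1,\dots,J\}$ with $\Pr[H_t\ge j]=4^{1-j}$.
> 2. If $|\{t:H_t\ge j\}|>3T4^{1-j}$ for some $j$, return $w_1$.
> 3. For $t=1,\dots,T$:
>    - Set $g_0=0$ and $g_j=\text{Refine}(w_t,g_{j-1},2^{1-j})$ for $j=1,\dots,H_t$.
>    - Set $\hat g_t=\sum_{j\le H_t}4^{j-1}(g_j-g_{j-1})$.
>    - Set $w_{t+1}=\operatorname{proj}_W\big(w_t-\hat g_t/(4\sqrt{JT})\big)$.
> 4. Return $\bar w=\frac1T\sum_{t\le T}w_t$.

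## IV. Convergence Analysis

### A. Notation

Recall that $V=\max\{1,\ln p\}$. Define $D=\min\{d,\alpha^{-2}\}$ and $\Gamma=\ln^4(2n/\alpha)\sqrt{\ln(1/\delta)}$, and let
$$\Phi=\sqrt d+\sqrt{D\min\{V,D\}}=\sqrt d+\min\left\{\sqrt{dV},\ d,\ \frac{\sqrt V}\alpha,\ \frac1{\alpha^2}\right\}.$$
The letters $c,C$ denote positive universal constants. Tildes hide powers of $\ln(2n/\alpha)$ and $\ln(1/\delta)$.

### B. Stability of the Projection

Moving a general convex body by $1/k$ in Hausdorff distance can move a projection by order $1/\sqrt k$. The polytope in Step 5 is more stable.

**Lemma 2.** *Let $\|b_i\|\le B$ for all $i$, and let $Z=\{\sum_i\lambda_ib_i:\lambda\in\Lambda_k\}$. Obtain $Z'$ by replacing one $b_i$ with another vector of norm at most $B$. Then, for every $y$,*
$$\|\operatorname{proj}_Z(y)-\operatorname{proj}_{Z'}(y)\|\le 2B/k.$$

### C. Main Result

**Theorem 1.** *Algorithm 2 is $(\epsilon,\delta)$-DP. It has error $\alpha$ whenever*
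$$k\ge\frac{C\Gamma}{\alpha\epsilon}\left(\sqrt d+\min\left\{\frac{\sqrt V}{\alpha},\frac1{\alpha^2}\right\}\right).$$

Appendix A proves Theorem 1 and Lemma 2.

The bound has a simple interpretation. At radius $r$, the selected object has description length about $\min\{V,r^{-2}\}$. This radius is used about $r^2/\alpha^2$ times, so composition multiplies its cost by $r/\alpha$. The product is at most about $\min\{\sqrt V/\alpha,\alpha^{-2}\}$ at every radius.

When $d<\alpha^{-2}$, existing techniques suffice.

**Proposition 1** (after [3], [4], [7]). *There is an $(\epsilon,\delta)$-DP algorithm with error $\alpha$ whenever $k\ge C\Gamma\min\{\sqrt{dV},d\}/(\alpha\epsilon)$.*

Appendix B gives the proof.

## V. Optimality and Consequences

### A. Lower Bound

**Theorem 2.** *Let $\alpha\le1/2000$, $\delta\le\epsilon/(500\sqrt d)$, and $n\ge(\sqrt d+\alpha^{-3})/(\alpha\epsilon)$. Suppose that*
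$$k\le\frac{c\,\Phi}{\alpha\epsilon\sqrt{\ln(1/\alpha)}}.$$
*There is an instance with affine losses and at most $p$ groups on which no $(\epsilon,\delta)$-DP algorithm has error $\alpha$. In the hard datasets, group membership is fixed and every group has at least $k$ records.*

Appendix C gives the proof.

### B. Insights and Corollaries

Combining Theorems 1 and 2 with Proposition 1 gives the characterization.

**Corollary 1.** *For $\alpha,\delta,n$ as in Theorem 2, the least $k$ for which every instance admits a private algorithm with error $\alpha$ is $\tilde\Theta(\Phi/(\alpha\epsilon))$.*

Solving for $\alpha$, the optimal error in the nontrivial range is, up to logarithmic factors,
$$\underbrace{\frac{\sqrt d}{k\epsilon}}_{\text{one group}}+\underbrace{\min\left\{\frac{\sqrt{dV}}{k\epsilon},\ \frac d{k\epsilon},\ \frac{V^{1/4}}{\sqrt{k\epsilon}},\ \frac1{(k\epsilon)^{1/3}}\right\}}_{\text{overlap}}.$$

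**Remark 1.** Consider unrestricted families. If $d\le\alpha^{-2}$, the exponential mechanism over models is nearly optimal, so approximate DP gives no polynomial advantage over pure DP. If $d\ge\alpha^{-4}$, any family costs essentially the same as one group.

The upper bound extends to distributionally robust objectives.

**Corollary 2.** *Let $\Lambda$ be any public compact set of probability vectors on the $n$ records. Suppose that every $\lambda\in\Lambda$ assigns weight at most $\alpha$ to every set of at most $M=\lceil C\Gamma(\sqrt d+D)/\epsilon\rceil$ records. Then $\max_{\lambda\in\Lambda}\sum_i\lambda_i\ell(w,z_i)$ can be minimized with error $2\alpha$ under $(\epsilon,\delta)$-DP.*

*Proof.* Cap all weights at $1/k$, where $k=\lfloor M/\alpha\rfloor$. Outside the $M$ largest coordinates, each weight is already at most $\alpha/M\le1/k$. Capping therefore lowers the objective by at most $\alpha$. The capped vectors lie in $\Lambda_k$ and satisfy the conclusion of Lemma 1. Theorem 1 and the bound $d$ in Proposition 1 use only these two properties, so they apply with $V=\infty$. ∎

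It also extends to population risk.

**Corollary 3.** *Let the records be i.i.d. from a distribution under which each group has probability at least $\pi$, and let $R(w)=\max_G\mathbb E[\ell(w,z)\mid z\in G]$. An $(\epsilon,\delta)$-DP algorithm achieves $\mathbb ER(\hat w)-\min_WR\le\alpha$ with*
$$n=\tilde O\left(\frac1\pi\left(\frac V{\alpha^2}+\frac{\Phi}{\alpha\epsilon}\right)\right).$$

Appendix D gives the proof. When $\epsilon\ge1/\sqrt V$, the overlap term is absorbed by the sampling term $V/\alpha^2$.

## VI. Conclusions

We determined the group size needed for private worst-group empirical risk minimization over arbitrary families, up to logarithmic factors. Overlap has a polynomial cost, but this cost stops growing once $\ln p$ reaches $\min\{d,\alpha^{-2}\}$.

Two questions remain. Our algorithm searches over groups and sketches, and we do not claim polynomial running time. Also, for intermediate $p$, our lower bound uses a dataset polynomially larger than each group. The rate in that range could be smaller if every group must contain a constant fraction of the data.

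## References

[1] S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang, "Distributionally robust neural networks for group shifts," ICLR, 2020.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[3] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," FOCS, 2014.

[4] X. Zhou and R. Bassily, "Differentially private worst-group risk minimization," arXiv:2402.19437, 2024.

[5] M. Kearns, S. Neel, A. Roth, and Z. S. Wu, "Preventing fairness gerrymandering," ICML, 2018.

[6] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," ICML, 2018.

[7] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[8] J. Hsu, A. Roth, T. Roughgarden, and J. Ullman, "Privately solving linear programs," ICALP, 2014.

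[9] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," STOC, 2020.

[10] M. Cairney-Leeming, A. Sanyal, and C. H. Lampert, "Adaptive sampling and clipping for private worst-case group optimization," arXiv:2602.10820, 2026.

[11] E. M. Mansouri, "The privacy price of tail-risk learning," arXiv:2605.16219, 2026.

[12] R. Bassily, C. Guzmán, and M. Menart, "Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry," arXiv:2411.05198, 2024.

[13] T. González, C. Guzmán, and C. Paquette, "Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems," arXiv:2403.02912, 2024.

[14] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," STOC, 2013.

[15] A. Nikolov, "Private query release via the Johnson–Lindenstrauss transform," SODA, 2023.

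[16] G. Koshevoy and K. Mosler, "Zonoid trimming for multivariate distributions," Ann. Statist., 1997.

[17] C.-H. Rhee and P. Glynn, "Unbiased estimation with square root convergence for SDE models," Oper. Res., 2015.

[18] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," NeurIPS, 2021.

[19] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, and P. Manurangsi, "Differentially private optimization with sparse gradients," NeurIPS, 2024.

[20] C. Dwork and S. Yekhanin, "New efficient attacks on statistical disclosure control mechanisms," CRYPTO, 2008.

[21] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[22] X. Lyu and K. Talwar, "Fingerprinting codes meet geometry," STOC, 2025.

[23] R. Xu, Y.-J. A. Zhang, and J. Huang, "Tackling privacy heterogeneity in differentially private federated learning," arXiv:2602.22633, 2026.

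[24] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[25] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," Geometric Aspects of Functional Analysis, 2017.

[26] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming*, SIAM, 2009.

## Appendix

### A. Proof of Theorem 1

We state two lemmas, derive the theorem from them, and then prove Lemmas 2 and 4.

#### 1) Key lemmas

**Lemma 3.** *Let $\|a_i\|\le1$ and $\mathcal K=\operatorname{conv}\{\pm a_1,\dots,\pm a_n\}$. For a large enough universal constant $C_1$, the matrix in Step 3 satisfies, with probability at least $1-\beta$,*
$$\sup_{x\in\mathcal K}\big|\|\Pi x\|-\|x\|\big|\le\kappa r.$$

*Proof.* The matrix deviation inequality [25] bounds this supremum by $C(\omega+t\sup_{x\in\mathcal K}\|x\|)/\sqrt{m_r}$ with probability at least $1-e^{-t^2}$. Here $\omega=\mathbb E\sup_{x\in\mathcal K}\langle\xi,x\rangle$ for a standard Gaussian vector $\xi$. We have $\omega\le\sqrt{2\ln(2n)}$. Take $t=\sqrt{\ln(1/\beta)}$. ∎

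Call $g$ *$(r,\zeta)$-accurate at $w$* if some group $G$ satisfies $L_G(w)\ge F(w)-\zeta$ and $\|a_G-g\|\le r$. Let $M_r=\min\{\ln p,m_r\ln(9/\gamma)\}$.

**Lemma 4.** *For all fixed $w$ and $g$, Algorithm 1 is $\epsilon_r^2$-zCDP. Suppose also that $g$ is $(r,\zeta)$-accurate at $w$, that $\zeta+\gamma\le\kappa r$, and that*
$$k\ge\max\left\{\frac{32(M_r+\ln(1/\beta))}{\gamma\epsilon_r},\ \frac{480(\sqrt d+\sqrt{2\ln(1/\beta)})}{r\epsilon_r}\right\}.\tag{1}$$
*Then the output is $(r/2,\zeta+\gamma)$-accurate at $w$ with probability at least $1-3\beta$.*

#### 2) Complete proof of Theorem 1

*Privacy.* Condition on the levels, which are independent of the data. Step 2 of Algorithm 2 ensures that radius $r$ is used at most $3Tr^2$ times. The total zCDP parameter is at most $\sum_r3Tr^2\epsilon_r^2=\rho$. Averaging over the levels preserves $(\epsilon,\delta)$-DP.

*Condition (1).* Put $l=\ln(2n/\alpha)$. We have $2^J\le16/\alpha$, and $J$, $\ln(1/\beta)$, and $\ln(9/\gamma)$ are all $O(l)$. Hence
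$$\frac1\gamma\le\frac{Cl}\alpha,\qquad\frac1{\epsilon_r}\le\frac{Clr}{\alpha\sqrt\rho},\qquad rM_r\le Cl^2\min\{rV,1/r\}\le C'l^2\min\{\sqrt V,1/\alpha\}.$$
The hypothesis of the theorem therefore implies (1) at every radius.

*Bias.* We first analyze Algorithm 2 without Step 2. Fix an iteration and condition on $w_t$. For the analysis only, continue the chain $g_0,g_1,\dots$ to $g_J$. The full chain is independent of $H_t$, so telescoping gives
$$\mathbb E[\hat g_t\mid w_t]=\mathbb E[g_J\mid w_t].$$

The vector $g_0=0$ is $(1,0)$-accurate. Since $J\gamma=\kappa2^{-J}$, Lemma 4 applies at each successive level. With probability at least $1-3J\beta$, the vector $g_J$ is $(2^{-J},J\gamma)$-accurate. Let $G$ witness this, and let $w^*$ minimize $F$. By convexity,
$$F(w_t)-F(w^*)\le L_G(w_t)-L_G(w^*)+J\gamma\le\langle g_J,w_t-w^*\rangle+2^{-J}+J\gamma.$$

Step 6 of Algorithm 1 always gives $\|g_j-g_{j-1}\|\le2^{2-j}$, and thus $\|g_J\|\le4$. On the failure event, $F(w_t)-F(w^*)-\langle g_J,w_t-w^*\rangle$ is therefore at most $5$. It follows that
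$$\mathbb EF(w_t)-F(w^*)\le\mathbb E\langle\hat g_t,w_t-w^*\rangle+2^{-J}+J\gamma+15J\beta.\tag{2}$$

*Variance.* The same increment bound gives $\|\hat g_t\|\le\sum_{j\le H_t}2^j\le2^{H_t+1}$. Hence
$$\mathbb E\|\hat g_t\|^2\le\sum_{j=1}^J4^{1-j}4^{j+1}=16J.$$
With $\eta=1/(4\sqrt{JT})$, the usual telescoping inequality for projected gradient descent gives
$$\frac1T\sum_t\mathbb E\langle\hat g_t,w_t-w^*\rangle\le\frac1{2\eta T}+8\eta J=4\cdot2^{-J}.$$
By (2) and convexity, $\mathbb EF(\bar w)-F(w^*)\le7\cdot2^{-J}$.

*Early termination.* Each count in Step 2 is binomial with mean at least $4J$. By the Chernoff bound, it exceeds three times its mean with probability at most $e^{-4J}$. Excess risk is at most $1$, so restoring Step 2 adds at most $Je^{-4J}\le2^{-J}$. The total error is at most $8\cdot2^{-J}\le\alpha$. ∎

#### 3) Proof of Lemma 2

Append $k$ zero vectors to the list $b_1,\dots,b_n$. The vertices of $\Lambda_k$ are the vectors $\mathbf 1_I/k$ with $|I|\le k$. Thus $Z$ is the convex hull of the averages of exactly $k$ members of the extended list.

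Let $P=\operatorname{proj}_Z(y)$ and $\theta=y-P$. The point $P$ maximizes $\langle\theta,\cdot\rangle$ over $Z$. It is therefore a convex combination of averages over sets $I$ that contain $k$ largest values of $\langle\theta,b_i\rangle$.

Fix such a set $I$, and let $i_0$ be the replaced index. We construct a maximizing set for the new list.

- If $i_0\in I$, keep $I\setminus\{i_0\}$ and add the best remaining index, which may be $i_0$.
- If $i_0\notin I$, exchange the worst member of $I$ for $i_0$ if this increases the sum, and otherwise keep $I$.

In both cases at most one summand changes, so the average moves by at most $2B/k$.

Taking the same convex combination gives a point $P''$ that maximizes $\langle\theta,\cdot\rangle$ over $Z'$ and satisfies $\|P-P''\|\le2B/k$. In particular, $\operatorname{proj}_{Z'}(P''+\theta)=P''$.

The map $x\mapsto x-\operatorname{proj}_{Z'}(x)$ is nonexpansive. Applying it to $y$ and $P''+\theta$ gives
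$$\|P-\operatorname{proj}_{Z'}(y)\|=\|(y-\operatorname{proj}_{Z'}(y))-\theta\|\le\|y-P''-\theta\|=\|P-P''\|.\qquad∎$$

#### 4) Proof of Lemma 4

*Privacy.* Condition on $\Pi$, which is independent of the data. By Lemma 1, the sensitivities of $L_G(w)$, $a_G$, and $c_G$ are at most $2/k$, $2/k$, and $4/k$. Both scores $q$ and $Q$ therefore have sensitivity at most $8/k$. We calibrate the exponential mechanisms to this value, so the selection is $\epsilon_r^2/2$-zCDP.

Given the selected $G$ in Step 2, the vector $u$ has sensitivity at most $2/k$. Given the selected $v$ in Step 4, Lemma 2 with $B=3$ bounds the sensitivity of $u$ by $6/(\kappa k)=120/k$. Step 6 therefore costs another $\epsilon_r^2/2$. This argument holds for every $\Pi$.

*Selection.* Put $\zeta'=\zeta+\gamma$. Accuracy of $g$ gives $\max_Gq(G)\ge F(w)-\zeta$. In the sketch branch it also gives $\max_vQ(v)\ge F(w)-\zeta-\gamma/2$. By (1), the exponential mechanism loses at most $\gamma/2$ with probability at least $1-\beta$. Assume this event.

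Let $G$ be the selected group or, in the sketch branch, a group attaining $Q(v)$. Since $L_G(w)\le F(w)$, each penalty in the score is at most $\zeta'$. Therefore
$$L_G(w)\ge F(w)-\zeta',\qquad\|a_G-g\|\le r+\zeta'.\tag{3}$$
In the sketch branch we also have $\|c_G-v\|\le\zeta'$.

*Recovery.* We claim that $\|u-a_G\|\le r/4$. This is immediate if Step 2 selected $G$. In the sketch branch, $(c_G,\kappa a_G)\in Z$, so nonexpansiveness of projection gives
$$\|v'-c_G\|\le\|(v,\kappa g)-(c_G,\kappa a_G)\|\le\zeta'+\kappa(r+\zeta')\le3\kappa r.$$
On the event of Lemma 3, no vector is clipped. Hence $v'=\Pi u$ and $c_G=\Pi a_G$. Both $u$ and $a_G$ lie in the symmetric convex set $\mathcal K$, so $(u-a_G)/2\in\mathcal K$. Thus
$$\|u-a_G\|\le\|\Pi(u-a_G)\|+2\kappa r\le5\kappa r=r/4.$$

*Noise.* By Gaussian concentration and (1), the noise has norm at most $r/4$ with probability at least $1-\beta$. The noisy vector is then within $r/2$ of $a_G$. By (3) it is within $2r$ of $g$, so the final projection does not move it. A union bound over the three events completes the proof. ∎

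### B. Proof of Proposition 1

We use the localization argument of [9] in the following form. Set $I=\lceil\log_2(4/\alpha^2)\rceil+1$ and $\mu_i=2^{i-2}\alpha$.

**Lemma 5.** *Let $f$ be convex and $1$-Lipschitz on $W$, and let $x_0,\dots,x_I\in W$. Let $w_i^\circ$ minimize $f+\frac{\mu_i}2\|\cdot-x_{i-1}\|^2$ over $W$, and put $e_i=\frac{\mu_i}2\|x_i-w_i^\circ\|^2$. Then*
$$f(x_I)-\min_Wf\le\frac\alpha2+2\sum_{i=1}^Ie_i.$$

*Proof.* Optimality gives $f(w_1^\circ)\le\min f+\mu_1/2$ and $f(w_{i+1}^\circ)\le f(w_i^\circ)+2e_i$. Also,
$$f(x_I)-f(w_I^\circ)\le\|x_I-w_I^\circ\|\le e_I+\frac1{2\mu_I}.$$
Add these inequalities, using $\mu_1=\alpha/2$ and $\mu_I\ge2/\alpha$. ∎

*The bound $d$.* Apply the exponential mechanism with score $-F$ to an $\alpha/2$-net of $W$ of size at most $(5/\alpha)^d$. By Lemma 1, its error is at most $\alpha/2+4(d\ln(5/\alpha)+1)/(k\epsilon)$.

*The bound $\sqrt{dV}$.* Let $\tau=\alpha/(4V)$ and $f=\tau\ln\sum_Ge^{L_G/\tau}$, so that $F\le f\le F+\alpha/4$. Fix $x$ and $\mu\ge\tau$. The minimizer of $f+\frac\mu2\|\cdot-x\|^2$ is the first component of the saddle point of
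$$\Psi(w,\nu)=\sum_G\nu_GL_G(w)+\frac\mu2\|w-x\|^2-\tau\sum_G\nu_G\ln\nu_G,$$
where $\nu$ ranges over probability vectors. This function is $\mu$-strongly convex in $w$ and $\tau$-strongly concave in $\nu$ with respect to $\ell_1$.

Let $(w,\nu)$ and $(w',\nu')$ be the saddle points on two neighbors. Put $A=\|w-w'\|$, $B=\|\nu-\nu'\|_1$, and $h_G=L_G'-L_G$. Lemma 1, applied to losses and to their difference quotients, shows that $h_G$ is bounded by $2/k$ and is $(2/k)$-Lipschitz. Adding the strong convexity and concavity inequalities at the two saddle points gives
$$\mu A^2+\tau B^2\le\sum_G\big(\nu_G'h_G(w)-\nu_Gh_G(w')\big)\le\frac2k(A+B).$$
Since $A+B\le\sqrt{2/\tau}\sqrt{\mu A^2+\tau B^2}$, we obtain $A^2\le8/(k^2\tau\mu)$.

Start from a fixed $x_0$. In phase $i$, add Gaussian noise of variance $4I/(\rho k^2\tau\mu_i)$ per coordinate to $w_i^\circ$, and project onto $W$ to obtain $x_i$. Each phase is $(\rho/I)$-zCDP, and $\mathbb Ee_i\le8dVI/(\rho k^2\alpha)$. If $k\ge8I\sqrt{dV/\rho}/\alpha$, then $2\sum_i\mathbb Ee_i\le\alpha/4$. Lemma 5 gives error $\alpha$ for $F$. ∎

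### C. Proof of Theorem 2

Let $W$ be the ball of radius $1/2$ around the origin. We pad each construction to $n$ records with records that belong to no group.

#### 1) Key lemmas

Both lemmas assume the conditions on $\alpha,\delta,n$ in Theorem 2.

**Lemma 6.** *Let $b\ge1$ be an integer and $s\ge1$ a power of two. Suppose that $bs\le\min\{d,(2000\alpha)^{-2}\}$ and $(2s)^b\le p$. Then the conclusion of Theorem 2 holds for every $k\le b\sqrt s/(1000\alpha\epsilon)$.*

**Lemma 7** (cf. [3], [21]). *The conclusion of Theorem 2 holds for every $k\le c\sqrt d/(\alpha\epsilon)$.*

#### 2) Complete proof of Theorem 2

Let $D_0=\lfloor\min\{d,(2000\alpha)^{-2}\}\rfloor$. Then $D_0\ge1$ and $cD\le D_0\le D$.

If $p<2D_0$, then $\Phi\le C\sqrt{d\ln(1/\alpha)}$, and Lemma 7 suffices.

Otherwise, let $b=\min\{D_0,\lfloor\ln p/\ln(2D_0)\rfloor\}$, and let $s$ be the largest power of two not exceeding $D_0/b$. Lemma 6 applies, and
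$$b^2s\ge\frac{bD_0}2\ge\frac{cD\min\{D,V\}}{\ln(1/\alpha)}.$$
Take the stronger of Lemmas 6 and 7. ∎

#### 3) Proof of Lemma 6

*Construction.* Set $t=\lceil1/\epsilon\rceil$ and $h=\lfloor t/(1000\alpha\sqrt s)\rfloor$. The assumption on $bs$ gives
$$h\ge\frac t{2000\alpha\sqrt s}\ge t\sqrt b.$$
Let $H\in\{\pm1\}^{s\times s}$ be a Hadamard matrix. Split the first $bs$ coordinates of $w$ into blocks $w_1,\dots,w_b\in\mathbb R^s$.

For $x\in\{\pm1\}^{b\times s}$, the dataset $S_x$ has two cells for each triple $(u,j,\sigma)\in[b]\times[s]\times\{\pm1\}$.

- The *feature cell* contains $sh$ records with loss $\frac12+\sigma w_{u,j}$.
- The *label cell* contains $t$ records with constant loss $(1-\sigma x_{u,j})/2$ and $h-t$ records with constant loss $\frac12$.

Each record carries the name of its cell. A group is specified by one pair $(j_u,\sigma_u)$ for each block $u$. In that block, it contains the feature cell $(u,j_u,\sigma_u)$ and the label cells $(u,i,\sigma_uH_{j_u,i})$ for all $i\in[s]$.

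There are $(2s)^b$ groups. Each has size $2bsh\ge b\sqrt s/(1000\alpha\epsilon)\ge k$. The number of records is
$$2bsh(s+1)\le\frac{(bs)^{3/2}}{\alpha\epsilon}\le n.$$

*The objective.* Put $\theta_u=\frac t{2sh}Hx_u$. Summing the losses gives
$$L_G(w)=\frac12+\frac1{2b}\sum_u\sigma_u(w_{u,j_u}-\theta_{u,j_u}),\qquad F(w)=\frac12+\frac1{2b}\sum_u\|w_u-\theta_u\|_\infty.$$
Since $\|\theta\|=t\sqrt b/(2h)\le1/2$, we have $\min_WF=1/2$.

*Reconstruction.* Write the output of a private algorithm as $w_u=\frac t{2sh}H\hat x_u$. For every $y\in\mathbb R^s$, we have $\|Hy\|_\infty\ge\|y\|\ge\|y\|_1/\sqrt s$. Therefore
$$F(w)-\frac12\ge\frac t{4bhs^{3/2}}\sum_{u,j}|\hat x_{u,j}-x_{u,j}|.\tag{4}$$

Draw $x$ uniformly and condition on all entries except $x_{u,j}$. The two possible datasets differ in $2t\le4/\epsilon$ records. Iterating the privacy inequality shows that their output laws satisfy $P_+(E)\ge e^{-4}P_-(E)-4\delta/\epsilon$ for every event $E$. Hence
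$$P_+(\hat x_{u,j}\le0)+P_-(\hat x_{u,j}>0)\ge e^{-4}-0.008>0.01.$$
It follows that $\mathbb E|\hat x_{u,j}-x_{u,j}|\ge1/200$. By (4), the expected excess risk is at least $t/(800h\sqrt s)>\alpha$. Some fixed $x$ attains this bound. ∎

#### 4) Proof of Lemma 7

If $d<144$, use Lemma 6 with $b=s=1$. Otherwise, let $N=\lfloor\sqrt d/(12\epsilon)\rfloor\ge1$ and $k'=\lfloor N/(9\alpha)\rfloor$. Then $c\sqrt d/(\alpha\epsilon)\le k'\le n$.

Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw $z_1,\dots,z_N\in\{\pm1\}^d$ with independent entries and mean $\theta$. Use one group of $k'$ records. The first $N$ have losses $\frac12-\langle w,z_i\rangle/\sqrt d$, and the rest have loss $\frac12$.

Let $w$ be the private output, and put $\phi_j(\theta)=\mathbb E[w_j\mid\theta]$. Differentiating the product distribution gives
$$(1-\theta_j^2)\,\partial_j\phi_j(\theta)=\mathbb E\Big[w_j\sum_i(z_{ij}-\theta_j)\,\Big|\,\theta\Big].$$
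Integration by parts then yields
$$\sum_i\mathbb E\langle w,z_i-\theta\rangle=2\,\mathbb E\langle w,\theta\rangle.\tag{5}$$

Let $X=\langle w,z_i-\theta\rangle$. Define $X'=\langle w',z_i-\theta\rangle$, where $w'$ is the output after replacing $z_i$ by a conditionally independent copy. Both variables have absolute value at most $\sqrt d$. Moreover, $\mathbb EX'=0$ and $\mathbb EX'^2\le1/4$, so $\mathbb EX'_+=\mathbb EX'_-\le1/4$. Integrating the privacy inequality over the two tails gives
$$\mathbb EX\le\frac{e^\epsilon-e^{-\epsilon}}4+2\delta\sqrt d\le\epsilon.$$

By (5), $\mathbb E\langle w,\theta\rangle\le N\epsilon/2$, and so
$$\mathbb E\Big\langle w,\sum_iz_i\Big\rangle=(N+2)\,\mathbb E\langle w,\theta\rangle\le\frac{3N^2\epsilon}2\le\frac{N\sqrt d}8.$$
On the other hand, $\mathbb E\|\sum_iz_i\|\ge N\,\mathbb E\|\theta\|\ge N\sqrt d/2$. The expected excess risk is therefore
$$\frac1{k'\sqrt d}\,\mathbb E\left[\frac12\Big\|\sum_iz_i\Big\|-\Big\langle w,\sum_iz_i\Big\rangle\right]\ge\frac N{8k'}>\alpha.\qquad∎$$

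### D. Proof of Corollary 3

We apply Lemma 5 to $R$, using a separate batch of $\lfloor n/I\rfloor$ records in each phase. Put $k=\lfloor\pi\lfloor n/I\rfloor/2\rfloor$ and $\alpha'=\alpha/(16I)$.

*One phase.* Fix the center $x$ and the parameter $\mu$, and write $\psi(w)=\frac\mu2\|w-x\|^2$. Since $R$ is $1$-Lipschitz, the minimizer $w^\circ$ of $R+\psi$ lies in $W'=\{w\in W:\|w-x\|\le1/\mu\}$. The losses $(\ell+\psi)/2$ satisfy Assumption 1 on $W'$. Apply Theorem 1 or Proposition 1 to these losses with error $\alpha'$, and let the output be the next center $x^+$. Each record enters only one phase, so the whole procedure is $(\epsilon,\delta)$-DP.

Let $E$ be the event that every group has at least $k$ records in the batch. The Chernoff bound gives $\Pr[E^c]\le pe^{-k/4}$. On $E$, the point $x^+$ minimizes $F+\psi$ over $W'$ to within $2\alpha'$ in expectation.

*Generalization.* Extend each loss to a convex $1$-Lipschitz function on $\mathbb R^d$. Every subgradient of an expectation of such functions is the expectation of a measurable selection of their subgradients [26, Ch. 7]. Optimality of $w^\circ$ therefore provides a probability vector $\nu$, supported on groups attaining $R(w^\circ)$, and selections $s_G(z)\in\partial\ell(w^\circ,z)$ such that
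$$\Big\langle\sum_G\nu_G\bar s_G+\nabla\psi(w^\circ),\ w-w^\circ\Big\rangle\ge0\quad\text{for all }w\in W.$$
Here $\bar s_G=\mathbb E[s_G(z)\mid z\in G]$.

Let $\hat s_G$ be the corresponding group average in the batch, and define
$$\xi=\max_G\big|L_G(w^\circ)-\mathbb E[\ell(w^\circ,z)\mid z\in G]\big|,\qquad\chi=\sum_G\nu_G\|\hat s_G-\bar s_G\|.$$
On $E$, the subgradient inequality gives, for every $w\in W$,
$$(F+\psi)(w)\ge(R+\psi)(w^\circ)+\frac\mu2\|w-w^\circ\|^2-\xi-\chi.$$
We also have $(F+\psi)(w^\circ)\le(R+\psi)(w^\circ)+\xi$.

The point $w^\circ$, the weights $\nu$, and the selections do not depend on the current batch. For each group separately, condition on which records belong to it. Hoeffding's inequality and a union bound give $\mathbb E[\xi\mathbf 1_E]\le C\sqrt{V/k}$. A second-moment bound gives $\mathbb E[\chi\mathbf 1_E]\le1/\sqrt k$.

The diameter of $W'$ is at most $\min\{1,2/\mu\}$, so $\frac\mu2\|x^+-w^\circ\|^2\le1$ always. Combining these estimates,
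$$\mathbb E\,\frac\mu2\|x^+-w^\circ\|^2\le2\alpha'+C\sqrt{V/k}+pe^{-k/4}.$$
For the stated sample size, $k$ is large enough for empirical error $\alpha'$, and the right side is at most $\alpha/(4I)$. Lemma 5 completes the proof. ∎
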